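\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\abs}[1]{\left\lvert #1\right\rvert}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\mult}{mult}

\title{Sharp Permanent and Determinant Bounds for Random Fixed Points and Leave-One-Out Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The logarithm-free generalization bound of Nguyen-Cung and Nguyen \cite{nn2026} rests on a lemma about the number $N$ of fixed points of a random map of the discrete cube. They show that $\E N$ is bounded when the sensitivities of the map are uniformly small. We ask which map has the most fixed points for a prescribed matrix $C$ of sensitivities. We prove that
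\[
\det(I-C)\le\Pp\{N=1\}\le\E N\le\per(I+C),
\]
where the last inequality holds for every $C$ and the first holds when $C$ has spectral radius at most one. Linear thresholds attain both whenever the row sums of $C$ are at most one. The upper bound extends to all product spaces: if $f_i\ge0$, $\E[f_i\mid Z_{-i}]\le1$, and coordinate $j\ne i$ affects $f_i$ by at most $B_{ij}$, then $\E\prod_i f_i\le\per(I+B)$. As an application, the noisy voter model has the largest heat trace among all binary Glauber dynamics with a given substochastic Dobrushin matrix. The permanent bound is proved by turning probabilities into orders of vanishing of complex polynomials and applying B\'ezout's theorem.
\end{abstract}

\section{Introduction}\label{sec:introduction}

A product of nonnegative factors, each with mean one given the past, has expectation one. Many exponential inequalities for martingales come from this fact. In leave-one-out arguments each factor has mean one given \emph{all the other} coordinates, and the expectation of the product can be very different from one.

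Such a product recently settled a question on uniformly stable learning algorithms \cite{be2002}. After the work of Feldman and Vondr\'ak \cite{fv2019} and of Bousquet, Klochkov, and Zhivotovskiy \cite{bkz2020}, the best generalization bound for these algorithms carried an extra factor $\log n$. Nguyen-Cung and Nguyen \cite{nn2026} removed it using the following construction. Take functions $a_1,\ldots,a_m:\{-1,1\}^m\to[-1,1]$, which we call thresholds. For $u\in\mathbb R^m$, define a map of the cube and count its fixed points:
\begin{equation}\label{eq:map}
\Phi_u(x)_i=\begin{cases}1,&u_i\le a_i(x),\\-1,&u_i>a_i(x),\end{cases}
\qquad N(u)=\#\{x:\Phi_u(x)=x\}.
\end{equation}
Let $N=N(U)$ with $U$ uniform on $[-1,1]^m$, and let $\varepsilon$ be uniform on the cube. Adding up the probabilities that the individual points are fixed gives
\begin{equation}\label{eq:EN}
\E N=\sum_{x\in\{-1,1\}^m}\prod_{i=1}^m\frac{1+x_ia_i(x)}2=\E\prod_{i=1}^m\bigl(1+\varepsilon_ia_i(\varepsilon)\bigr).
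\end{equation}
Suppose that $a_i$ ignores $x_i$, that $\abs{a_i}\le c$, and that one flip moves $a_i$ by at most $2c/m$. By counting pairs of fixed points, \cite[Lemma~3]{nn2026} shows that
\begin{equation}\label{eq:old}
\E N\le C_0\qquad\text{if}\qquad c\le\frac1{2e+2},
\end{equation}
and the proof gives $C_0\approx6.4$. The same authors later obtained moment bounds for unequal sensitivities, in terms of the Frobenius norm of the sensitivity matrix \cite[Theorem~1]{nn2026b}. Through $1+t\le e^t$, these control \eqref{eq:EN} for centered thresholds when that norm is small. Neither estimate recovers the martingale case, in which the sensitivity matrix is strictly triangular and $\E N=1$ however large its entries are. This suggests an extremal question: given the matrix of sensitivities, which thresholds produce the most fixed points, and how many?

The quantity \eqref{eq:EN} occurs in other subjects. If the factors in the sum are the conditional distributions of a random field, it is the total mass of Besag's pseudo-likelihood \cite{besag1975}. If player $i$ receives the payoff $x_i(a_i(x_{-i})-U_i)$, then $N$ almost surely counts the exact pure Nash equilibria of a randomly perturbed Lipschitz game; Azrieli and Shmaya \cite{as2013} study approximate pure equilibria of Lipschitz games. If the $a_i$ take the values $\pm1$, then $N$ counts the fixed points of a Boolean network. There Robert \cite{robert1986} proved that $N=1$ when the interaction graph is acyclic, and $N\le2^\tau$ when $\tau$ vertices meet all of its cycles \cite{riis2007,aracena2008}. These bounds do not see the strength of the interactions. Mori and Mochizuki \cite{mm2017} proved that $\E N=1$ for random networks satisfying a neutrality condition on a feedback arc set.

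\paragraph{Our contribution.}
Suppose that flipping $x_j$ moves $a_i$ by at most $2C_{ij}$. Theorem~\ref{thm:cube} states that
\begin{equation}\label{eq:intro-main}
\E N\le\per(I+C),\qquad \Pp\{N=1\}\ge\det(I-C).
\end{equation}
The first inequality needs no assumption on $C$, and the second requires spectral radius at most one. If the row sums of $C$ are at most one, then $a(x)=Cx$ gives equality in both. The extremal problem is therefore solved exactly for every such matrix, in every dimension. For larger matrices we do not claim sharpness.

The permanent in \eqref{eq:intro-main} is the total weight of all families of disjoint directed cycles, so only circular dependence is charged. In the setting of \eqref{eq:old}, the best dimension-free bounds turn out to be
\[
\E N\le\frac{e^{-c}}{1-c},\qquad\Pp\{N=1\}\ge(1-c)e^{c}\qquad(0\le c<1),
\]
and $\E N$ is unbounded at $c=1$. At $c=1/(2e+2)$ the optimal constant is about $1.01$.

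Theorem~\ref{thm:product} extends the permanent bound to nonnegative functions of arbitrary independent variables. It shows that the leave-one-out likelihood ratio of a stable estimator gives a valid test without sample splitting. It also yields the logarithm-free generalization bound in a few lines.

Since \eqref{eq:intro-main} loses no constant in front of $C$, it can be applied to the space-time picture of a Markov chain. For the Glauber semigroup $H_t$ of a binary spin system whose Dobrushin matrix $C$ has spectral radius $\rho<1$, Theorem~\ref{thm:trace} gives
\[
\tr H_t\le\det\bigl(I-e^{-t(I-C)}\bigr)^{-1}\qquad(t>0).
\]
The right side is the heat trace of the Ornstein--Uhlenbeck process with drift matrix $-(I-C)$. Wu's bound $1-\rho$ on the spectral gap \cite{wu2006} is recovered for these systems as $t\to\infty$, while finite $t$ constrains the entire spectrum. Spectral comparisons with Gaussian space for positively curved diffusions are due to Milman \cite{milman2018}. For mean-field systems with arbitrary external fields we obtain the exact limit profile of the average $\chi^2$ distance to equilibrium.

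\paragraph{Proof outline.}
We scale the factors in \eqref{eq:EN} and round them to integers $F_i(x)$. For each $i$ we build a complex polynomial $Q_i$ that vanishes to order at least $F_i(x)$ at every point $x$ of the cube. Normalization of the $i$th factor bounds the degree of $Q_i$ in the $i$th variable, and the sensitivities bound its degrees in the others. For generic coefficients the system $Q_1=\cdots=Q_m=0$ has finitely many solutions. The point $x$ accounts for at least $\prod_iF_i(x)$ of them, counted with multiplicity, and B\'ezout's theorem bounds the total by a permanent. The determinant bound is proved separately, by removing coordinates whose value is already forced by $u$.

Several ingredients have precedents. Permanents arise as root counts for totally mixed Nash equilibria \cite{mm1997,datta2004,ev2014}. In those works the equations are supplied by the game, whereas here they are constructed so that their multiplicities represent probabilities. Imposing high orders of vanishing is familiar from the method of multiplicities \cite{dkss2013}. The determinant is suggested by the live-edge description of linear threshold models \cite{kkt2003} together with the matrix-tree theorem. Our passage to product spaces is a many-copy variant of the randomization in \cite{nn2026}.

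\section{Notations and Preliminaries}\label{sec:preliminaries}

Put $[m]=\{1,\ldots,m\}$. Deleting coordinate $i$ from $x$ gives $x_{-i}$, and $f_i(\alpha,y)$ means the value of $f_i$ at the point with $x_i=\alpha$ and $x_{-i}=y$. The \emph{$j$th sensitivity} of a function is the supremum of its absolute change over pairs of points that agree outside coordinate $j$. On the cube, $x^{(j)}$ is $x$ with its $j$th sign reversed, and
\[
D_jf(x)=\tfrac12\bigl(f(x)-f(x^{(j)})\bigr).
\]
We call $C$ a \emph{sensitivity matrix} for $a=(a_1,\ldots,a_m)$ if $\norm{D_ja_i}_\infty\le C_{ij}$ for all $i,j$. Unless we say otherwise, $a_i$ may depend on $x_i$.

For a square matrix $G$, let $\per G=\sum_\sigma\prod_iG_{i\sigma(i)}$ be its permanent, $\rho(G)$ its spectral radius, and $G_R$ its principal submatrix on the index set $R$. The empty matrix has permanent and determinant one. Multilinearity in the rows gives
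\begin{equation}\label{eq:expansions}
\per(I+G)=\sum_{R\subseteq[m]}\per G_R,\qquad
\det(\diag(v)+G)=\sum_{T\subseteq[m]}\Bigl(\prod_{i\in T}v_i\Bigr)\det G_{[m]\setminus T}.
\end{equation}

If the off-diagonal entries of $G$ are nonpositive, write $G=\tau I-A$ with $A$ entrywise nonnegative, and set $s(G)=\tau-\rho(A)$. By the Perron--Frobenius theory \cite[Chapter~8]{hj2013}, $s(G)$ is the eigenvalue of $G$ with least real part, and it is continuous in $G$. It lies between the least and the greatest row sum of $G$, and $s(G_R)\ge s(G)$ for nonempty $R$.

We need three classical facts from algebraic geometry. For a polynomial $Q\in\mathbb C[z_1,\ldots,z_m]$, let $\ord_vQ$ be the least total degree of a term in its Taylor expansion at $v$. An isolated common zero $v$ of $Q_1,\ldots,Q_m$ has multiplicity
$\mult_v=\dim_{\mathbb C}\mathcal O_v/(Q_1,\ldots,Q_m)$,
where $\mathcal O_v$ is the local ring of $\mathbb C^m$ at $v$. The first fact is the multihomogeneous B\'ezout bound (\cite{ms1987}; see also \cite[Theorem~VIII.8]{mondal}). If $Q_i$ has degree at most $d_{ij}$ in $z_j$, then
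\begin{equation}\label{eq:bezout}
\sum_{v\text{ isolated}}\mult_v\le\per(d_{ij}).
\end{equation}
The second is that every isolated common zero satisfies \cite[Corollary~12.4]{fulton1998}
\begin{equation}\label{eq:mult}
\mult_v\ge\prod_{i=1}^m\ord_vQ_i.
\end{equation}
The third is the theorem on the dimension of fibers \cite[Chapter~1, Section~6.3]{shaf2013}: a regular map from an irreducible variety of dimension $D$ to $\mathbb C^D$ has finite, possibly empty, fibers over a nonempty Zariski open set.

Finally, we record two elementary properties of the permanent. Proofs of the lemmas are in the appendix.

\begin{lemma}\label{lem:linear}
For every real $m\times m$ matrix $C$ and every $b\in\mathbb R^m$,
\begin{equation}\label{eq:linear}
\E\prod_{i=1}^m\bigl(1+\varepsilon_i(b+C\varepsilon)_i\bigr)=\per(I+C).
\end{equation}
If $C$ is nonnegative and $\rho(C)<1$, then
\begin{equation}\label{eq:cycles}
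\per(I+C)\le\exp\Bigl(\sum_{k\ge1}\frac{\tr C^k}{k}\Bigr)=\frac1{\det(I-C)}.
\end{equation}
\end{lemma}

If $C$ has zero diagonal and entries in $[0,c/m]$ with $c<1$, then $\rho(C)\le c$, $\tr C=0$, and $\tr C^k\le c^k$. In this case \eqref{eq:cycles} gives
\begin{equation}\label{eq:psi}
\per(I+C)\le\frac1{\det(I-C)}\le\Psi(c):=\frac{e^{-c}}{1-c}.
\end{equation}

\section{Main Results}\label{sec:main}

\begin{theorem}\label{thm:cube}
Let $a_1,\ldots,a_m:\{-1,1\}^m\to[-1,1]$ have sensitivity matrix $C$.
\begin{enumerate}
\item[(i)] We have $\E N\le\per(I+C)$.
\item[(ii)] If $\rho(C)\le1$, then $\Pp\{N=1\}\ge\det(I-C)$.
\item[(iii)] For every nonnegative $C$ with row sums at most one, the thresholds $a(x)=Cx$ give equality in both \textup{(i)} and \textup{(ii)}.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:product}
Let $Z_1,\ldots,Z_n$ be independent, with values in arbitrary measurable spaces, and let $f_1,\ldots,f_n$ be nonnegative measurable functions of $Z=(Z_1,\ldots,Z_n)$. Suppose that $\E[f_i(Z)\mid Z_{-i}]\le1$ almost surely and that the $j$th sensitivity of $f_i$ is at most $B_{ij}$ for $j\ne i$. Set $B_{ii}=0$. Then
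\[
\E\prod_{i=1}^nf_i(Z)\le\per(I+B).
\]
\end{theorem}

On the uniform cube, $f_i=1+\varepsilon_ia_i$ has $B_{ij}=2C_{ij}$. Part (iii) therefore shows that $B$ cannot be replaced by $\theta B$ with $\theta<1/2$ in Theorem~\ref{thm:product}. We do not know whether $\theta=1/2$ is valid on every product space.

\subsection{The Permanent Estimate on a Finite Grid}\label{subsec:grid}

Both upper bounds follow from one deterministic inequality.

\begin{proposition}\label{prop:grid}
Let $q\ge2$ and $f_1,\ldots,f_m:[q]^m\to[0,\infty)$. Suppose that
\[
\sum_{\alpha\in[q]}f_i(\alpha,y)\le G_{ii}\qquad\text{for all }y\in[q]^{[m]\setminus\{i\}},
\]
and that the $j$th sensitivity of $f_i$ is at most $G_{ij}/(q-1)$ for $j\ne i$. Then
\[
\sum_{x\in[q]^m}\prod_{i=1}^mf_i(x)\le\per G.
\]
\end{proposition}

We regard $[q]^m$ as a subset of $\mathbb C^m$. Fix a positive integer $k$ and set
\[
F_i=\lfloor kf_i\rfloor,\qquad b_{ij}=\left\lceil\frac{kG_{ij}}{q-1}\right\rceil\quad(j\ne i).
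\]
Since $\abs{\lfloor s\rfloor-\lfloor t\rfloor}\le\lceil\abs{s-t}\rceil$, the $j$th sensitivity of $F_i$ is at most $b_{ij}$. For $y\in[q]^{[m]\setminus\{i\}}$ and complex coefficients $w_{i,y}$, define
\begin{equation}\label{eq:polynomials}
M_{i,y}(z)=\prod_{\alpha\in[q]}(z_i-\alpha)^{F_i(\alpha,y)}\;\prod_{j\ne i}\;\prod_{\alpha\in[q]\setminus\{y_j\}}(z_j-\alpha)^{b_{ij}},
\qquad
Q_i=\sum_yw_{i,y}M_{i,y}.
\end{equation}
The first product gives the desired order of vanishing at the grid points with $x_{-i}=y$. The remaining factors compensate for the change in $F_i$ at the other grid points.

\begin{lemma}\label{lem:finite}
The coefficients $w_{i,y}$ can be chosen so that $Q_1,\ldots,Q_m$ have finitely many common zeros in $\mathbb C^m$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:grid}]
Choose the coefficients as in Lemma~\ref{lem:finite}, and let $x\in[q]^m$. Each $M_{i,y}$ is a product of linear factors. Counting those that vanish at $x$ gives
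\[
\ord_xM_{i,y}=F_i(x_i,y)+\sum_{j\ne i:\;y_j\ne x_j}b_{ij}\ge F_i(x),
\]
where the inequality follows by changing $y$ into $x_{-i}$ one coordinate at a time. Hence $\ord_xQ_i\ge F_i(x)$.

If $\prod_iF_i(x)>0$, then $x$ is a common zero of the $Q_i$. It is isolated by Lemma~\ref{lem:finite}, so \eqref{eq:mult} gives $\mult_x\ge\prod_iF_i(x)$.

The degree of $Q_i$ in $z_i$ is at most $\max_y\sum_\alpha F_i(\alpha,y)\le kG_{ii}$. For $j\ne i$, its degree in $z_j$ is at most $(q-1)b_{ij}\le kG_{ij}+q$. The permanent is increasing in each entry of a nonnegative matrix, so \eqref{eq:bezout} yields
\[
\sum_{x\in[q]^m}\prod_{i=1}^m\lfloor kf_i(x)\rfloor\le\per\bigl(kG_{ij}+q\bigr)_{i,j\in[m]}.
\]
Divide by $k^m$ and let $k\to\infty$.
\end{proof}

\subsection{The Determinant Estimate on the Rademacher Cube}\label{subsec:det}

For the induction we let the noise range over intervals of arbitrary length. Let $\nu$ be one half of Lebesgue measure on $\mathbb R$, so that $\nu([-1,1])=1$. Definition \eqref{eq:map} makes sense for all real-valued thresholds.

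\begin{proposition}\label{prop:det}
Let $a_1,\ldots,a_m:\{-1,1\}^m\to\mathbb R$ have sensitivity matrix $C$, and let $J_i$ be a compact interval containing the range of $a_i$. Put $G=\diag(\nu(J_1),\ldots,\nu(J_m))-C$. If $s(G)\ge0$, then
\[
\nu^{\otimes m}\{u\in J_1\times\cdots\times J_m:N(u)=1\}\ge\det G.
\]
Equality holds if $a(x)=b+Cx$ for some $b\in\mathbb R^m$.
\end{proposition}

\begin{proof}
We use induction on $m$. For $m=0$ the hypothesis is void, the cube is a single point, and both sides equal one.

Let $m\ge1$ and $J_i^0=[\min a_i,\max a_i]$. Flipping $x_j$ moves $a_i$ by at most $2C_{ij}$, so $\nu(J_i^0)\le\sum_jC_{ij}$. Thus $G^0=\diag(\nu(J_i^0))-C$ has nonpositive row sums, and $s(G^0)\le0$. Shrink all the $J_i$ continuously to the $J_i^0$. By continuity of $s$, there are intervals $J_i^0\subseteq J_i'\subseteq J_i$ such that
\[
G'=\diag(\nu(J_i'))-C\quad\text{satisfies}\quad s(G')=0.
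\]
In particular, $\det G'=0$ and $s(G'_R)\ge0$ for every nonempty $R$.

Partition $J_1\times\cdots\times J_m$ according to the set $T=\{i:u_i\notin J_i'\}$. Fix a nonempty $T$ and the values $(u_i)_{i\in T}$, and put $R=[m]\setminus T$. For $i\in T$, the number $u_i$ lies above or below the whole range of $a_i$. Hence $\Phi_u(x)_i$ is a sign $\xi_i$ that does not depend on $x$. The fixed points of $\Phi_u$ therefore correspond bijectively to those of the system on $\{-1,1\}^R$ obtained by substituting $x_T=\xi$ in $(a_i)_{i\in R}$.

This smaller system has sensitivity matrix $C_R$, and its ranges lie in the intervals $J_i'$. By induction it has exactly one fixed point on a subset of $\prod_{i\in R}J_i'$ of measure at least $\det G'_R$. Integrating over $(u_i)_{i\in T}$, summing over $T$, and using \eqref{eq:expansions}, we get
\begin{align}
\nu^{\otimes m}\Bigl\{u\in\prod_iJ_i:N(u)=1\Bigr\}
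&\ge\sum_{T\ne\emptyset}\Bigl(\prod_{i\in T}\nu(J_i\setminus J_i')\Bigr)\det G'_{[m]\setminus T}\label{eq:partition}\\
&=\det G-\det G'=\det G.\notag
\end{align}

Now let $a(x)=b+Cx$. The maximum of $a_i$ is attained at $\mathbf 1=(1,\ldots,1)$ and its minimum at $-\mathbf 1$. All row sums of $G^0$ vanish, so we may take $J_i'=J_i^0$. The smaller systems are again affine with linear part $C_R$. By induction, each nonempty $T$ contributes exactly its term in \eqref{eq:partition}. On the remaining part $T=\emptyset$, we have $a_i(-\mathbf 1)<u_i\le a_i(\mathbf 1)$ for all $i$, outside a null set. There both $\mathbf 1$ and $-\mathbf 1$ are fixed, so this part contributes nothing.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cube}]
The functions $f_i(x)=(1+x_ia_i(x))/2$ are nonnegative and satisfy
\begin{align*}
f_i(x)+f_i(x^{(i)})&=1+x_iD_ia_i(x)\le1+C_{ii},\\
\abs{f_i(x)-f_i(x^{(j)})}&=\abs{D_ja_i(x)}\le C_{ij}\qquad(j\ne i).
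\end{align*}
Part (i) follows from \eqref{eq:EN} and Proposition~\ref{prop:grid} with $q=2$ and $G=I+C$. Part (ii) is Proposition~\ref{prop:det} with $J_i=[-1,1]$, because $s(I-C)=1-\rho(C)$. In part (iii), the thresholds $Cx$ take values in $[-1,1]$ and $\rho(C)\le1$. The two equalities follow from \eqref{eq:linear} and Proposition~\ref{prop:det}.
\end{proof}

\begin{corollary}\label{cor:cube}
In the setting of Theorem~\ref{thm:cube}, for every $C$,
\begin{equation}\label{eq:two-sided}
\abs{\E N-1}\le\per(I+C)-1.
\end{equation}
If each $a_i$ ignores $x_i$ and $\norm{D_ja_i}_\infty\le c/m$ with $c<1$, then
\[
\E N\le\Psi(c),\qquad\Pp\{N=1\}\ge1/\Psi(c).
\]
These are the best constants independent of $m$, and no finite bound on $\E N$ holds at $c=1$. This remains so under the extra assumption $\norm{a_i}_\infty\le c$.
\end{corollary}

\begin{proof}
For \eqref{eq:two-sided} we must show that $\E N\ge2-\per(I+C)$, and we may assume that the right side is positive. By \eqref{eq:expansions} and $\abs{\det C_R}\le\per C_R$,
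\[
\det(I-\theta C)\ge2-\per(I+C)>0\qquad(0\le\theta\le1).
\]
Since $\rho(C)$ is an eigenvalue of $C$, this forces $\rho(C)<1$. Theorem~\ref{thm:cube}(ii) now gives $\E N\ge\det(I-C)\ge2-\per(I+C)$.

The next two bounds follow from \eqref{eq:psi}. For sharpness, take $a_i(x)=\frac cm\sum_{j\ne i}x_j$ with $c\le1$. Let $\Delta_k$ be the number of derangements of $k$ objects. By Theorem~\ref{thm:cube}(iii),
\[
\E N=\sum_{k=0}^m\binom mk\Delta_k\Bigl(\frac cm\Bigr)^k,\qquad
\Pp\{N=1\}=\Bigl(1-c+\frac cm\Bigr)\Bigl(1+\frac cm\Bigr)^{m-1}.
\]
As $m\to\infty$, the first expression increases to $\sum_k\Delta_kc^k/k!$, which is $\Psi(c)$ for $c<1$ and infinite for $c=1$. The second tends to $(1-c)e^c$.
\end{proof}

\subsection{Many-Copy Transfer to Arbitrary Independent Variables}\label{subsec:transfer}

We now apply Proposition~\ref{prop:grid} on a random grid whose side length tends to infinity.

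\begin{proof}[Proof of Theorem~\ref{thm:product}]
Replacing $f_i$ by $\min\{f_i,K\}$ preserves the hypotheses. By monotone convergence we may therefore assume that $0\le f_i\le K$.

Let $Z^1,\ldots,Z^q$ be independent copies of $Z$. For $x\in[q]^n$ put
\[
\widehat f_i(x)=\frac1qf_i(Z_1^{x_1},\ldots,Z_n^{x_n}),\qquad Y=\sum_{x\in[q]^n}\prod_{i=1}^n\widehat f_i(x).
\]
Each vector $(Z_1^{x_1},\ldots,Z_n^{x_n})$ has the law of $Z$. Hence $\E Y=\E\prod_if_i(Z)$, and also $Y\le K^n$. For $j\ne i$, the $j$th sensitivity of $\widehat f_i$ is at most $B_{ij}/q\le B_{ij}/(q-1)$.

Fix $i$ and $y$, and condition on all copies of the coordinates other than $i$. Then $\sum_\alpha\widehat f_i(\alpha,y)$ is an average of $q$ independent variables in $[0,K]$, whose common mean is almost surely at most one. Let $\eta>0$. By Hoeffding's inequality and a union bound, all these sums are at most $1+\eta$, except with probability at most $nq^{n-1}e^{-2q\eta^2/K^2}$. Outside that event, Proposition~\ref{prop:grid} applies with $G=(1+\eta)I+B$. Consequently,
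\[
\E\prod_{i=1}^nf_i(Z)\le\per\bigl((1+\eta)I+B\bigr)+K^nnq^{n-1}e^{-2q\eta^2/K^2}.
\]
Let $q\to\infty$ and then $\eta\to0$.
\end{proof}

\section{Uniformly Stable Algorithms}\label{sec:stable}

Let $S=(Z_1,\ldots,Z_n)\sim P^n$. A likelihood ratio with an estimated numerator has mean at most one when the estimate is fitted on held-out or earlier observations \cite{wrb2020}. Under stability, each observation may be scored using all the others, at the price of a constant.

\begin{corollary}\label{cor:loo}
Let an algorithm map each sample $s$ of size $n-1$ to a probability density $\widehat p_s$ with respect to $P$, jointly measurable in $s$ and its argument. Suppose that replacing one observation changes $\widehat p_s(z)$ by at most $c/n$ for every $z$, where $c<1$. Then
\[
\Lambda=\prod_{i=1}^n\widehat p_{S_{-i}}(Z_i)\quad\text{satisfies}\quad\E\Lambda\le\Psi(c).
\]
In particular, rejecting $P$ when $\Lambda\ge\Psi(c)/\delta$ is a test of level $\delta$.
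\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:product} to $f_i=\widehat p_{S_{-i}}(Z_i)$, followed by \eqref{eq:psi} and Markov's inequality.
\end{proof}

Some restriction on $c$ is necessary. For $P$ uniform on $\{-1,1\}$, the rule $\widehat p_s(z)=1+\frac zn\sum_js_j$ has $c=2$, and $\E\Lambda\to\infty$ by the proof of Corollary~\ref{cor:cube}.

Theorem~\ref{thm:product} also contains the tail bound of \cite{nn2026}. The order of this bound is not new, but the derivation is short. Let $A$ have a loss in $[0,L]$ that changes by at most $\gamma$, at every test point, when one training point is replaced. Write $R$ and $R_{\mathrm{emp}}$ for the population and empirical risks of $A_S$. By \cite[Lemma~7]{bkz2020}, there are functions $g_i$, with $j$th sensitivity at most $2\gamma$ for $j\ne i$, such that
\[
\abs{g_i}\le L,\qquad\E[g_i\mid Z_{-i}]=0,\qquad\Bigl|n(R-R_{\mathrm{emp}})-\sum_ig_i\Bigr|\le2n\gamma.
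\]
Set $t=\log(3/\delta)$. We claim that, with probability at least $1-\delta$,
\[
\abs{R-R_{\mathrm{emp}}}\le(4t+2)\gamma+2L\sqrt{t/n}.
\]
This is trivial for $t>n/4$. Otherwise take $\lambda=\min\{1/(4n\gamma),\sqrt{t/n}/L\}$, so that $\abs{\lambda g_i}\le1/2$. By Theorem~\ref{thm:product} and \eqref{eq:psi}, the two products $\prod_i(1\pm\lambda g_i)$ have mean at most $\Psi(1/2)<3/2$. Hence both are at most $e^t$ with probability at least $1-\delta$. On that event, the inequality $\log(1+v)\ge v-v^2$ for $\abs v\le1/2$ gives
\[
\Bigl|\sum_ig_i\Bigr|\le\frac t\lambda+\lambda nL^2\le4n\gamma t+2L\sqrt{nt},
\]
which proves the claim.

\section{Glauber Dynamics}\label{sec:glauber}

In this section $a_i:\{-1,1\}^m\to[-1,1]$ ignores $x_i$, and $C$ is a sensitivity matrix with zero diagonal. Define the single-site updates and their semigroup by
\[
K_i(x,x')=\mathbf 1\{x'_{-i}=x_{-i}\}\,\frac{1+x_i'a_i(x)}2,\qquad
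\mathcal L=\sum_{i=1}^m(K_i-I),\qquad H_t=e^{t\mathcal L}.
\]
Let $\overline K_i$, $\overline{\mathcal L}$, and $\overline H_t$ be the matrices given by the same formulas with $a(x)=Cx$. They are defined for every $C$. When the row sums of $C$ are at most one, $\overline H_t$ is the noisy voter model: at rate one, site $i$ copies site $j$ with probability $C_{ij}$ and otherwise takes a uniform sign. For independent spins the heat trace $\tr H_t$ equals $(1+e^{-t})^m$.

\begin{theorem}\label{thm:trace}
For every $t>0$,
\begin{equation}\label{eq:trace-comparison}
\abs{\tr H_t-(1+e^{-t})^m}\le\tr\overline H_t-(1+e^{-t})^m.
\end{equation}
In particular, $\tr H_t\le\tr\overline H_t$. If $\rho(C)<1$, then also
\begin{equation}\label{eq:trace-ou}
\tr\overline H_t\le\det\bigl(I-e^{-t(I-C)}\bigr)^{-1}.
\end{equation}
\end{theorem}

\begin{proof}
We have $H_t=\E[K_{i_1}\cdots K_{i_k}]$, where $k$ is Poisson with mean $mt$ and the indices are independent and uniform on $[m]$. The same formula holds with bars. Fix the word $i_1,\ldots,i_k$, and let $F$ be the set of sites missing from it. Then
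\begin{equation}\label{eq:paths}
\tr(K_{i_1}\cdots K_{i_k})=\sum\prod_{r=1}^k\frac{1+x^r_{i_r}a_{i_r}(x^{r-1})}2,
\end{equation}
where the sum is over closed paths $x^0,x^1,\ldots,x^k=x^0$ such that $x^r$ and $x^{r-1}$ agree outside $i_r$.

These paths are in bijection with the pairs $(\xi,y)\in\{-1,1\}^F\times\{-1,1\}^k$, through $\xi=x^0_F$ and $y_r=x^r_{i_r}$. To recover the path, for $j\notin F$ let $\sigma(r,j)$ be the last update of site $j$ before step $r$, with the steps arranged cyclically. Then $x_j^{r-1}=y_{\sigma(r,j)}$ for $j\notin F$, and $x_j^{r-1}=\xi_j$ for $j\in F$.

For each $r$, the map $j\mapsto\sigma(r,j)$ is injective. So, for fixed $\xi$, the thresholds $y\mapsto a_{i_r}(x^{r-1})$ on $\{-1,1\}^k$ have the sensitivity matrix $\widehat C$ with entries
\[
\widehat C_{r,\sigma(r,j)}=C_{i_rj}\qquad(j\notin F)
\]
and zeros elsewhere. By \eqref{eq:EN}, the sum over $y$ in \eqref{eq:paths} is their expected number of fixed points. By \eqref{eq:two-sided}, it is within $\per(I+\widehat C)-1$ of one.

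For $a(x)=Cx$ these thresholds are affine in $y$ with linear part $\widehat C$. The sum over $y$ is then exactly $\per(I+\widehat C)$, by \eqref{eq:linear}. Summing over $\xi$ gives
\[
\abs{\tr(K_{i_1}\cdots K_{i_k})-2^{\abs F}}\le\tr(\overline K_{i_1}\cdots\overline K_{i_k})-2^{\abs F},
\]
which also holds for the empty word. The sites belong to $F$ independently with probability $e^{-t}$, so $\E2^{\abs F}=(1+e^{-t})^m$. Averaging over the word proves \eqref{eq:trace-comparison}.

For \eqref{eq:trace-ou}, take an integer $k\ge t$, and put $h=t/k$ and $C_h=(1-h)I+hC$. Define
\[
W_h(x,x')=\prod_{i=1}^m\frac{1+x_i'(C_hx)_i}2
=\prod_{i=1}^m\left[(1-h)\mathbf 1\{x_i'=x_i\}+h\,\frac{1+x_i'(Cx)_i}2\right].
\]
The second expression shows that $W_h=I+h\overline{\mathcal L}+O(h^2)$, so $W_h^k\to\overline H_t$ as $k\to\infty$.

Let $\Pi$ be the $k\times k$ cyclic shift matrix. Written as a sum over closed paths, $\tr W_h^k$ is the left side of \eqref{eq:linear} in dimension $km$, with $b=0$ and matrix $\Pi\otimes C_h$. This matrix is nonnegative and has spectral radius $1-h+h\rho(C)<1$. Lemma~\ref{lem:linear} gives
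\[
\tr W_h^k=\per(I+\Pi\otimes C_h)\le\prod_{\omega^k=1}\det(I-\omega C_h)^{-1}=\det(I-C_h^k)^{-1}.
\]
Since $C_h^k\to e^{-t(I-C)}$, this proves \eqref{eq:trace-ou}.
\end{proof}

Now let $\pi$ be a strictly positive probability measure on the cube, and take $a_i(x)=\E_\pi[X_i\mid X_{-i}=x_{-i}]$. Then $H_t$ is the Glauber dynamics of $\pi$, and $C_{ij}=\norm{D_ja_i}_\infty$ is its Dobrushin matrix. By reversibility, the $\chi^2$ distance to equilibrium, averaged over a starting point drawn from $\pi$, is
\[
\chi^2(t):=\sum_x\pi(x)\Bigl(\sum_y\frac{H_t(x,y)^2}{\pi(y)}-1\Bigr)=\tr H_{2t}-1.
\]

\begin{corollary}\label{cor:mixing}
If $\rho(C)<1$, then for every $t>0$,
\[
\chi^2(t)\le\bigl(1-e^{-2t(1-\rho(C))}\bigr)^{-m}-1.
\]
Moreover, consider a sequence of such measures with $m\to\infty$, $\rho(C)\le\rho_0$, and $\sum_{i,j}C_{ij}^2=O(m^\kappa)$, where $\kappa\ge0$ and $\rho_0+\kappa<1$. Then, for every $v\in\mathbb R$,
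\[
\chi^2\Bigl(\frac{\log m+v}2\Bigr)\longrightarrow\exp(e^{-v})-1.
\]
\end{corollary}

\begin{proof}
Every eigenvalue $\lambda$ of $C$ satisfies $\abs{1-e^{-2t(1-\lambda)}}\ge1-e^{-2t(1-\rho(C))}$. The first claim thus follows from Theorem~\ref{thm:trace}.

For the second, write $V=\sum_{i,j}C_{ij}^2$. By Schur's inequality, the squared moduli of the eigenvalues of $C$ sum to at most $V$. Hence $\tr C^k\le V\rho_0^{k-2}$ for $k\ge2$. Since $\tr C=0$, it follows that $\tr e^{uC}\le m+\frac12Vu^2e^{\rho_0u}$ for $u\ge0$. With $\tau=\log m+v$, we obtain
\begin{align*}
-\log\det\bigl(I-e^{-\tau(I-C)}\bigr)&=\sum_{k\ge1}\frac{e^{-k\tau}}k\tr e^{k\tau C}\\
&\le-m\log(1-e^{-\tau})+\frac{V\tau^2}2\sum_{k\ge1}ke^{-k\tau(1-\rho_0)}.
\end{align*}
The first term tends to $e^{-v}$, and the second is $O(m^{\kappa+\rho_0-1}\log^2m)$. Also $(1+e^{-\tau})^m\to\exp(e^{-v})$. By \eqref{eq:trace-ou}, the right side of \eqref{eq:trace-comparison} at time $\tau$ therefore tends to zero, and $\tr H_\tau\to\exp(e^{-v})$.
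\end{proof}

For an Ising model with couplings $J_{ij}$ and fields $h_i$, we have $a_i(x)=\tanh(h_i+\sum_{j\ne i}J_{ij}x_j)$, so $C_{ij}\le\abs{J_{ij}}$. The limit profile thus holds whenever $\abs{J_{ij}}\le c/m$ with a fixed $c<1$, for all signs of the couplings and all external fields.

\newpage
\appendix
\section{Proofs of Lemmas}

\subsection{Proof of Lemma~\ref{lem:linear}}
\begin{proof}
The left side of \eqref{eq:linear} equals
\[
\sum_{R\subseteq[m]}\E\Bigl[\prod_{j\in R}\varepsilon_j\prod_{i\in R}(b+C\varepsilon)_i\Bigr].
\]
Expand the second product as a formal polynomial in $\varepsilon$. Its degree is at most $\abs R$. A monomial contributes to the expectation only if every $\varepsilon_j$ with $j\in R$ occurs in it to an odd power. The only such monomial is $\prod_{j\in R}\varepsilon_j$, and its coefficient is $\per C_R$. Now \eqref{eq:expansions} gives \eqref{eq:linear}.

Next let $C$ be nonnegative. Give each simple directed cycle $\Gamma$ on $[m]$, including loops, the weight $w(\Gamma)=\prod_{(i,j)\in\Gamma}C_{ij}$. Decomposing permutations into cycles in \eqref{eq:expansions} expresses $\per(I+C)$ as the sum of $\prod_\Gamma w(\Gamma)$ over all families of vertex-disjoint cycles. Dropping disjointness gives
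\[
\per(I+C)\le\prod_\Gamma\bigl(1+w(\Gamma)\bigr)\le\exp\Bigl(\sum_\Gamma w(\Gamma)\Bigr).
\]
Each cycle of length $k$ occurs $k$ times among the closed walks counted by $\tr C^k$. This proves the inequality in \eqref{eq:cycles}. The equality follows by applying $-\log(1-\lambda)=\sum_k\lambda^k/k$ to each eigenvalue of $C$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:finite}}
\begin{proof}
Let $D=mq^{m-1}$ be the total number of coefficients $w_{i,y}$. For $R\subseteq[m]$ and $\xi\in[q]^{[m]\setminus R}$, put
\[
X_{R,\xi}=\{z\in\mathbb C^m:\ z_j\notin[q]\text{ for }j\in R,\quad z_j=\xi_j\text{ for }j\notin R\}.
\]
These finitely many sets partition $\mathbb C^m$, and $X_{R,\xi}$ is an irreducible variety of dimension $\abs R$.

Fix $R$ and $\xi$. For each $i\in R$, choose $y(i)\in[q]^{[m]\setminus\{i\}}$ that agrees with $\xi$ outside $R$. Then $M_{i,y(i)}$ has no zero on $X_{R,\xi}$. Indeed, a factor $z_j-\alpha$ in \eqref{eq:polynomials} with $j\in R$, including $j=i$, is nonzero because $z_j\notin[q]$. A factor with $j\notin R$ has $\alpha\ne y(i)_j=\xi_j=z_j$.

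Consider the set
\[
\mathcal V=\{(z,w)\in X_{R,\xi}\times\mathbb C^D:\ Q_i(z)=0\text{ for all }i\in R\}.
\]
For $i\in R$, dividing by $M_{i,y(i)}(z)$ solves the equation $Q_i(z)=0$ for $w_{i,y(i)}$, as a regular function of $z$ and the other coefficients of $Q_i$. Different $Q_i$ use disjoint sets of coefficients. Hence $\mathcal V$ is isomorphic to $X_{R,\xi}\times\mathbb C^{D-\abs R}$, which is irreducible of dimension $D$.

By the theorem on the dimension of fibers, the projection $\mathcal V\to\mathbb C^D$ has finite fibers over a nonempty Zariski open set. For $w$ in that set, $Q_1,\ldots,Q_m$ have finitely many common zeros in $X_{R,\xi}$. A finite intersection of nonempty Zariski open subsets of $\mathbb C^D$ is nonempty, so one choice of $w$ works for all pairs $(R,\xi)$.
\end{proof}

\end{document}
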